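# Ranking data with unsampled ordinal labels: minimax rates and a limit of Kendall aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** Pairwise aggregation is known to be consistent for $K$-partite ranking when the classes have a common support, monotone likelihood ratios and low noise. Under these conditions any two classes already determine the optimal order. We ask how many must be sampled to learn it quickly. We fix $K$ and the noise exponent $a\in(0,1)$, take the noise constant large enough, and assume that a known VC-major class contains an optimal scoring rule. For every set of sampled labels containing the lowest and the highest, and without unlabeled data, we determine the worst-case minimax rate for the volume under the ROC surface up to logarithmic factors. Keeping the exponent of the fully sampled problem takes $2\log K/\log(1+2a)+O_a(1)$ labels. By contrast, for $K\ge4$ and $n$ observations per class, the Kendall median of consecutive pairwise rules, taken over all scoring rules, has a worst-case deficit of order at least $n^{-a/(a+\lfloor K/2\rfloor-1)}$, whichever AUC-consistent algorithm supplies these rules.

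**Keywords** $K$-partite ranking · Ordinal data · Volume under the ROC surface · Minimax lower bound · Sampling design · Median ranking

## 1 Introduction

A scoring rule is often applied to more grades than it was trained on. A medical study may recruit healthy subjects and advanced cases, while the resulting score must order patients at every stage of the disease. The risks of such a narrow spectrum have long been recognized, see Ransohoff and Feinstein (1978). One would like to know which grades can be left out, and at what cost.

Ordering inputs according to a label in $\{1,\dots,K\}$ is called *$K$-partite ranking*, and its accuracy is measured by the volume under the ROC surface, or VUS (Scurfield 1996). Clémençon et al. (2013) characterized the existence of optimal scoring rules by a monotone likelihood ratio condition. Building on Fürnkranz et al. (2009), they learn one rule for each pair of consecutive labels and take a Kendall median. Their main theorem shows that this is consistent under an additional noise condition. It gives no rate.

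Fast rates and minimax bounds for two labels appear in Clémençon et al. (2008) and Clémençon and Robbiano (2011). For more labels, later work treats optimal scores (Uematsu and Lee 2015), tree methods (Clémençon and Robbiano 2015) and empirical VUS maximization (Clémençon et al. 2016); see Werner (2019) for a survey. These works assume that every class is sampled. Leaving classes out is a form of transfer learning, where rates depend on how well the source covers the target (Hanneke and Kpotufe 2019). We know of no earlier minimax rates for ranking with unsampled classes.

This paper shows how far the consistency theorem can be strengthened under its own distributional assumptions, when an optimal rule lies in a known VC-major class. We find the exact worst-case exponent for every set of sampled labels containing $1$ and $K$. The outcome is a spacing rule: a run of $r\ge2$ labels can be skipped without lowering the exponent exactly when at least $r/(2a)$ labels lie on each side of it. Hence logarithmically many labels are necessary and sufficient. We also show that the exponent of the unrestricted Kendall median tends to zero as $K$ grows, whatever consistent bipartite algorithm is used. For $K\ge4$, four suitably chosen classes give a better worst-case rate than this median obtains from all $K$.

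Section 2 sets up the problem and Sect. 3 describes a scoring procedure. Minimax rates are stated in Sect. 4, and Kendall aggregation is studied in Sect. 5. All proofs are in the Appendix.

## 2 Ranking from a subset of the labels

### 2.1 Probabilistic setup and assumptions

Let $(X,Y)$ be a random pair with $Y\in\{1,\dots,K\}$ and $K\ge3$. Write $\mu$ for the law of $X$, $F_k$ for its law given $Y=k$, and $p_k=\mathbb P\{Y=k\}$. The classes have a common support: $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$ is positive. Densities need not be continuous. Set
$$\varphi_j=\frac{\eta_{j+1}}{\eta_j},\qquad \zeta_j=\frac{\varphi_j}{1+\varphi_j},\qquad \Phi_k=\frac{\eta_k}{\eta_1}=\prod_{j<k}\varphi_j .$$
We use the two assumptions of Clémençon et al. (2013), with $a\in(0,1)$ and $c<\infty$.

**Assumption 1** For all $i,j,x,x'$, if $\varphi_j(x)<\varphi_j(x')$ then $\varphi_i(x)\le\varphi_i(x')$.

**Assumption 2** Each $\zeta_j(X)$ is a continuous random variable, and $\mathbb E|\zeta_j(X)-\zeta_j(x)|^{-a}\le c$ for all $x$.

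A *scoring rule* is a measurable real function of the input. A rule $s^*$ is *optimal* if $\varphi_j(x)<\varphi_j(x')$ implies $s^*(x)<s^*(x')$ for all $j$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K,a,c$. For $u<u'$ we write $\Delta f=f(u')-f(u)$.

**Lemma 1** (Optimal rank) *Under Assumptions 1 and 2 there is a variable $U=U(X)$, uniform on $(0,1)$, of which each $\varphi_j(X)$ is almost surely an increasing function. Viewing the posteriors as functions of $U$, we have:*

1. *$\Delta\varphi_j\gtrsim(u'-u)^{1/a}$ and $\varphi_j(u)\gtrsim u^{1/a}$.*
2. *On $(0,2/3]$, $\varphi_j\lesssim1$ and $\eta_1\gtrsim1$. On $[1/3,1)$, $\eta_K\gtrsim1$. Also $p_k\gtrsim1$, so that $F_k\lesssim\mu$.*
3. *For any optimal $s^*$, each set $\{U>u\}$ is almost surely a set $\{s^*>t\}$.*

In particular, the likelihood ratio of any two classes is strictly increasing in $U$. Two labels therefore identify the optimal order.

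### 2.2 The deficit of VUS

Let $X_k\sim F_k$ be independent. Then $\mathrm{VUS}(s)$ is the probability that $s(X_1)<\dots<s(X_K)$, with ties broken uniformly at random. The *deficit* of $s$ is $D(s)=\mathrm{VUS}(s^*)-\mathrm{VUS}(s)$. Put
$$\iota_s(x,x')=\mathbb I\{s(x)>s(x')\}+\tfrac12\mathbb I\{s(x)=s(x')\}.$$
For $u<u'$, let $e_s(u,u')$ be the mean of $\iota_s(X,X')$ for independent inputs of ranks $u$ and $u'$, and let
$$\delta_j(u,u')=1-\frac{\varphi_j(u)}{\varphi_j(u')},\qquad g_j(u,u')=\Phi_{j+1}(u')\,\delta_j(u,u').$$
The *mirror problem* replaces $(Y,s,U)$ by $(K+1-Y,-s,1-U)$. This preserves both assumptions and the deficit.

**Proposition 1** (Bounds on the deficit) *Under Assumptions 1 and 2, for every $s$ and $j<K$, with $U_k=U(X_k)$,*
$$D(s)\ge\mathbb E\big[\mathbb I\{U_1<\dots<U_K\}\,\delta_j(U_j,U_{j+1})\,\iota_s(X_j,X_{j+1})\big].\tag{1}$$
*Conversely, $D(s)\lesssim R_-(s)+R_0(s)+R_+(s)$, where*
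$$R_-(s)=\sum_{j<K}\iint_{u<u'\le2/3}u'^{\,j-1}g_j\,e_s,\qquad R_0(s)=\iint_{u<1/3,\ u'>2/3}e_s,$$
*and $R_+$ is the quantity $R_-$ of the mirror problem.*

### 2.3 Sampling designs

A *design* is a set $\mathcal L$ of labels. The learner receives $n\ge2$ independent observations from $F_k$ for each $k\in\mathcal L$, and nothing else. Its output is evaluated on all $K$ classes.

The *level sets* of $s$ are the sets $\{s>t\}$ and $\{s\ge t\}$, $t\in[-\infty,\infty]$. A class $\mathcal S$ is *VC-major of dimension $V\ge1$* if the level sets of its members form a class of VC dimension at most $V$. We adopt the usual measurability conventions. Let $\mathcal P(\mathcal S)$ be the set of distributions that satisfy Assumptions 1 and 2 and have an optimal rule in $\mathcal S$.

All lower bounds use one fixed VC-major class $\mathcal S_0$. It consists of the rules on $(0,1)$ whose level sets have at most three boundary points in $(0,1)$. Set
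$$\mathcal M_n(\mathcal L)=\inf_{\hat s}\sup_{P\in\mathcal P(\mathcal S_0)}\mathbb E\,D(\hat s),$$
where the infimum runs over all procedures, including those with values outside $\mathcal S_0$.

## 3 A scoring procedure for incomplete designs

Say that $s$ puts a set $A$ *above* a set $B$ if $s(x)\ge s(x')$ on $A\times B$. If an optimal rule does so, integration of the likelihood ratio inequality gives
$$F_k(A)F_l(B)\le F_l(A)F_k(B)\qquad(k<l).\tag{2}$$
We select a rule for which the data refute none of these inequalities, in the spirit of the multiscale tests of Dümbgen and Spokoiny (2001).

Let $\mathcal A$ consist of the intersections of three sets, each a level set of a member of $\mathcal S$ or the complement of one. Put
$$\gamma=\frac4n\log\big(64Kn(2n+1)^{3V}\big).$$

> **Selection by likelihood ratio tests**
>
> **Input.** The class $\mathcal S$ and the empirical measures $\widehat F_k$, $k\in\mathcal L$.
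>
> 1. For $A\in\mathcal A$, set $F_k^\pm(A)=\big(\widehat F_k(A)^{1/2}\pm\gamma^{1/2}\big)_+^2$.
> 2. Call $s\in\mathcal S$ *admissible* if $F_k^-(A)F_l^-(B)\le F_l^+(A)F_k^+(B)$ for all $k<l$ in $\mathcal L$ and all $A,B\in\mathcal A$ such that $s$ puts $A$ above $B$.
>
> **Output.** An admissible rule $\hat s_n$, or any rule if none exists.

The procedure does not use $a$, $c$ or the class proportions. We make no claim about its computational cost. Its resolution is governed by the increasing function $T=\sum_{l\in\mathcal L}\sqrt{\Phi_l}$.

**Lemma 2** *Let $P\in\mathcal P(\mathcal S)$ and $1,K\in\mathcal L$. With probability at least $1-1/n$, an admissible rule exists, and every admissible $s$ satisfies $R_0(s)\lesssim\gamma$ and*
$$\iint_{I\times J}e_s\lesssim(|I|+|J|)\,\frac{\gamma}{\sigma^2}\tag{3}$$
*for all intervals $I,J\subset(0,2/3]$ such that $\Delta T\ge\sigma>0$ on $I\times J$.*

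## 4 Minimax rates

### 4.1 The exponent of a design and main result

A *gap* of $\mathcal L$ is a pair $k<l$ of successive elements with $l\ge k+2$. Its *length* is $r=l-k-1$ and its *depth* is $d=\min(k,K+1-l)$.

**Definition 1** (Exponent of a design) Let $\theta_0=(1+a)/(2+a)$ and
$$\psi(d,r)=\begin{cases}\dfrac{a(d+1)}{a+r}&\text{if }d=1\text{ or }r=1,\\[2ex]\dfrac{2a}{2+a}\Big(1+\dfrac{(d-1)(1-a)}{r-2a}\Big)&\text{if }d,r\ge2.\end{cases}$$
For a design containing $1$ and $K$, $\theta(\mathcal L)$ is the minimum of $\theta_0$ and of $\psi(d,r)$ over all its gaps.

Note that $\psi$ increases with $d$. The exponent $\theta_0$ is familiar from classification under a margin condition (Massart and Nédélec 2006). Below, $c_0$ is a constant depending only on $K$ and $a$.

**Theorem 1** *Let $\mathcal L$ contain $1$ and $K$.*

1. *For every VC-major class $\mathcal S$ of dimension $V$,*
$$\sup_{P\in\mathcal P(\mathcal S)}\mathbb E\,D(\hat s_n)\lesssim\Big(\frac{V\log n}{n}\Big)^{\theta(\mathcal L)}\log n .$$
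2. *If $c\ge c_0$, then $\mathcal M_n(\mathcal L)\gtrsim n^{-\theta(\mathcal L)}$ for all large $n$.*

*Discussion* Two effects compete at a small rank $z$. Confusing labels $k$ and $k+1$ there matters only when $k-1$ other inputs fall lower still, so the error is discounted by $z^{k-1}$. On the other hand, each unsampled label after $k$ can make the next sampled class rarer at that rank by a factor $z^{1/a}$. Long gaps are therefore affordable only far from both ends of the scale.

For the remaining designs we prove only a lower bound. It shows that they never reach $\theta_0$, since $a/(1+a)<\theta_0$.

**Proposition 2** *Let $c\ge c_0$ and $p\ge1$. If $\mathcal L$ omits the $p$ lowest labels, or the $p$ highest, then $\mathcal M_n(\mathcal L)\gtrsim n^{-a/(a+p)}$ for all large $n$.*

### 4.2 How many labels are needed

Call $\mathcal L$ *efficient* if $\mathcal M_n(\mathcal L)=n^{-\theta_0+o(1)}$ as $n\to\infty$, which is the rate when all labels are sampled.

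**Corollary 1** *Let $c\ge c_0$. A design is efficient if and only if it contains $1$ and $K$ and each gap satisfies*
$$r\le2ad\quad\text{if }r\ge2,\qquad\qquad a(2+a)d\ge1\quad\text{if }r=1.$$
*The smallest efficient design has $2\log K/\log(1+2a)+O(1)$ labels, where the remainder is bounded in terms of $a$ alone.*

*Example 1* For $K=3$, the middle class can be dropped without changing the exponent if and only if $a\ge\sqrt2-1$.

*Example 2* For $K\ge4$, the design $\{1,K\}$ has exponent $2a/(a+K-2)$. The design $\{1,2,K-1,K\}$ has exponent at least $2a/(2+a)$, whatever $K$.

*Example 3* For $a=1/2$ the condition reads $r\le d$. When $K=100$, the eleven labels $1,3,7,15,31,50,70,86,94,98,100$ form an efficient design, and no ten labels do.

## 5 A lower bound for Kendall aggregation

For two scoring rules, let $\tau(s,s')$ be the probability that they order two independent inputs strictly and in the same way, plus half the probability that exactly one of them ties. Let $E$ be a set of pairs of labels. For each $e\in E$, an algorithm builds a rule $\hat s_e$ from $n$ observations of each of the two classes. It is *AUC-consistent* if the area under the ROC curve of $\hat s_e$ for this pair tends in probability to its maximum.

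A *median* is a rule $\bar s_n$ maximizing $\sum_{e\in E}\tau(s,\hat s_e)$ over all scoring rules. We allow a tolerance of $1/n$, so that one always exists. Here $\tau$ is computed with the true marginal $\mu$.

**Theorem 2** *Let $c\ge c_0$ and $p\ge1$. Suppose that more than half of the pairs in $E$ have both labels greater than $p$, and that the bipartite algorithms are AUC-consistent at every $P\in\mathcal P(\mathcal S_0)$. Then, for every choice of medians and all large $n$,*
$$\sup_{P\in\mathcal P(\mathcal S_0)}\mathbb E\,D(\bar s_n)\gtrsim n^{-a/(a+p)}.$$

For consecutive pairs and $K\ge4$, one may take $p=\lfloor K/2\rfloor-1$. For the variant using all pairs and $K\ge5$, one may take $p=\lfloor K/5\rfloor$. In both cases the exponent is at most $a/(1+a)$, which is below that of the four-label design in Example 2. The theorem does not cover medians over a restricted class of candidates.

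## 6 Conclusion

In the model studied here, two labels identify the optimal order, while the optimal exponent requires and is attained by logarithmically many. The unrestricted Kendall median of consecutive pairs misses that exponent for every $K\ge4$, and no consistent bipartite algorithm repairs this. We have not determined the logarithmic factors, the dependence of the constants on $K$, or the exact exponent when an extreme label is missing. An unlabeled sample carries information on the unsampled classes, and the lower bounds of Sect. 4 do not cover that setting.

## Appendix: Technical proofs

### A.1 Proof of Lemma 1

By Assumption 1, each $\zeta_j$ is a nondecreasing function of $Z=\sum_j\zeta_j$. The variable $Z(X)$ has no atom, since $\zeta_1(X)$ has none. Let $U$ be its distribution function evaluated at $Z$.

Apply Assumption 2 at a point with rank in $(u,u')$, and restrict the expectation to $u<U<u'$. This gives $(u'-u)(\Delta\zeta_j)^{-a}\le c$. Since $0<\zeta_j<1$, it follows that $\zeta_j(u)\gtrsim u^{1/a}$ and $1-\zeta_j(u)\gtrsim(1-u)^{1/a}$. Assertions 1 and 2 follow from $\varphi_j=\zeta_j/(1-\zeta_j)$; for $p_k$, note that all $\eta_k\gtrsim1$ on $[1/3,2/3]$.

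Finally, $U(x)<U(x')$ implies $s^*(x)<s^*(x')$. Assertion 3 thus holds with $t=\sup\{s^*(x):U(x)<u\}$. □

### A.2 Proof of Proposition 1

Take independent inputs with ranks $u_1<\dots<u_K$. Let $\pi(k)$ be the index of the input that $s$ places in position $k$ after breaking ties. Then
$$\mathrm{VUS}(s)=\int_{u_1<\dots<u_K}\mathbb E\prod_k\frac{\eta_k(u_{\pi(k)})}{p_k}\,du .$$
For $s^*$, $\pi$ is the identity. Since $\eta_k=\eta_1\prod_{j<k}\varphi_j$,
$$D(s)=\int_{u_1<\dots<u_K}\mathbb E\Big[1-\prod_j\rho_j\Big]\prod_k\frac{\eta_k(u_k)}{p_k}\,du,\qquad\rho_j=\prod_{k>j}\frac{\varphi_j(u_{\pi(k)})}{\varphi_j(u_k)}.$$
Match the indices $i\le j$ placed after position $j$ with the indices $m>j$ placed in the first $j$ positions. Every matched pair is inverted by $s$, and $\rho_j$ is the product of $1-\delta_j(u_i,u_m)$ over the matching.

If inputs $j$ and $j+1$ are inverted, this matching is nonempty. Hence $\rho_j\le1-\delta_j(u_j,u_{j+1})$. The other factors are at most $1$, which proves (1).

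For the converse, the matching gives
$$\mathbb E\Big[1-\prod_j\rho_j\Big]\le\sum_j\sum_{i\le j<m}\delta_j(u_i,u_m)\,e_s(u_i,u_m).$$
Fix a term, write $(u,u')=(u_i,u_m)$, and integrate out the other coordinates. Suppose first that $u'\le2/3$. At least $j-1$ other coordinates lie in $(0,u')$, and $\prod_k\eta_k(u_k)\le\eta_m(u')\lesssim\Phi_{j+1}(u')$. These pairs contribute $\lesssim R_-$. By symmetry, pairs with $u\ge1/3$ contribute $\lesssim R_+$. The remaining pairs contribute $\lesssim R_0$. □

### A.3 Proof of Lemma 2

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). For a class of sets with shatter coefficient $S(2n)$, each of the suprema of $(F-\widehat F)/F^{1/2}$ and $(\widehat F-F)/\widehat F^{1/2}$ is at most $2\sqrt{\log(4S(2n)/\delta)/n}$ with probability at least $1-\delta$.

For $\mathcal A$, Sauer's lemma gives $S(2n)\le8(2n+1)^{3V}$. Take $\delta=1/(2Kn)$. With probability at least $1-1/n$,
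$$\big|\widehat F_k(A)^{1/2}-F_k(A)^{1/2}\big|\le\sqrt\gamma\qquad(A\in\mathcal A,\ k\in\mathcal L).$$
On this event $F_k^-\le F_k\le F_k^+$, so an optimal rule in $\mathcal S$ is admissible by (2).

Suppose an admissible $s$ puts $A$ above $B$, with $A,B\in\mathcal A$ and $\nu=\min(\mu(A),\mu(B))>0$. We claim that, for $l\in\mathcal L\setminus\{1\}$,
$$\frac{\sqrt{F_1(A)F_l(B)}-\sqrt{F_l(A)F_1(B)}}{\sqrt{\mu(A)\mu(B)}}\lesssim\sqrt{\frac\gamma\nu}.\tag{4}$$
For $\nu<\gamma$ this holds because $F_k\lesssim\mu$. Otherwise, take square roots in the admissibility condition. Each $\sqrt{F_k^\pm}$ is within $2\sqrt\gamma$ of $\sqrt{F_k}$, so the numerator is $\lesssim\sqrt\gamma\,(\sqrt{\mu(A)}+\sqrt{\mu(B)})+\gamma$. This proves (4).

Now take $A_t=\{U\in I,\ s\ge t\}$ and $B_t=\{U\in J,\ s\le t\}$. By Lemma 1 they belong to $\mathcal A$ up to null sets. Since $F_1\asymp\mu$ on $\{U\le2/3\}$, the left side of (4) is $\gtrsim\inf_J\sqrt{\Phi_l}-\sup_I\sqrt{\Phi_l}$. Summing over $l$ yields
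$$\min(\mu(A_t),\mu(B_t))\le\beta\quad\text{for all }t,\qquad\text{with }\beta\lesssim\gamma/\sigma^2 .$$

Consider the pairs $(x,x')$ with ranks in $I\times J$ and $s(x)\ge s(x')$. Those with $\mu(B_{s(x)})\le\beta$ have mass at most $\beta|I|$. For the others, $\mu(A_{s(x)})\le\beta$. The points $x$ with rank in $I$ and this property have mass at most $\beta$, so these pairs have mass at most $\beta|J|$. This proves (3).

Finally take $I=(0,1/3)$, $J=(2/3,1)$ and $l=K$. Then $F_1(A_t)F_K(B_t)\asymp\mu(A_t)\mu(B_t)$ and
$$F_K(A_t)F_1(B_t)\le\big(1-\delta_1(1/3,2/3)\big)F_1(A_t)F_K(B_t).$$
The left side of (4) is therefore $\gtrsim1$, and the same argument gives $R_0\lesssim\gamma$. □

### A.4 Proof of Theorem 1, upper bound

We may assume $\gamma\le1/2$. Work on the event of Lemma 2, whose complement contributes at most $1/n$. Write $e=e_{\hat s_n}$ and $\theta=\theta(\mathcal L)$. Admissibility and $\theta$ are invariant under mirroring, so by Proposition 1 it suffices to prove $R_-\lesssim\gamma^\theta\log n$. All pairs below satisfy $u<u'\le2/3$.

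*Step 1: increments of $T$.* For $i<l$ with $l\in\mathcal L$, we have $\Phi_l(u)\le(1-\delta_i)\Phi_l(u')$, and hence
$$\Delta T\ge\tfrac12\sqrt{\Phi_l(u')}\,\delta_i.\tag{5}$$
Let $l_0$ be the second smallest element of $\mathcal L$. Multiply two instances of (5) with $l=l_0$, and use $\varphi_i(u')\delta_i=\Delta\varphi_i$ with Lemma 1. The indices $(1,1)$ if $l_0=2$, or $(1,2)$ if $l_0=3$, give
$$\Delta T\gtrsim(u'-u)^{1/a}\qquad\text{if }l_0\le3.\tag{6}$$
If $l_0\ge4$, use the indices $(2,3)$. In all cases, with $r_0=\max(2,l_0-2)$,
$$(\Delta T)^2\gtrsim\varphi_1(u')\,(u'-u)^{r_0/a}.\tag{7}$$

*Step 2: a global bound.* We show that, for every $j$,
$$\iint g_j\,e\lesssim\gamma^{2a/(a+r_0)}.\tag{8}$$
We have $g_j\le\Delta\Phi_{j+1}=\int\mathbb I\{\Phi_{j+1}(u)\le y<\Phi_{j+1}(u')\}\,dy$, with $0<y\lesssim1$. For fixed $y$, the pairs concerned straddle a point $t$ beyond which $\varphi_1\gtrsim\Phi_{j+1}>y$. Up to a null set they are covered by the boxes
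$$[t-2w,t-w]\times(t,t+2w],\qquad[t-2w,t]\times[t+w,t+2w],$$
with $w$ dyadic and the intervals restricted to $(0,2/3]$. By (3) and (7), the integral of $e$ over either box is $\lesssim\min(w^2,\gamma w^{1-r_0/a}/y)$. The sum over $w$ is $\lesssim(\gamma/y)^{2a/(a+r_0)}$. This is integrable in $y$, which proves (8).

If $l_0\ge4$, the exponent in (8) is $\psi(1,l_0-2)\ge\theta$, and we are done. Assume from now on that $l_0\le3$.

*Step 3: well separated pairs.* For $z,\sigma>0$,
$$\iint_{u'\le z,\ \Delta T>\sigma}e\,\Delta T\lesssim z\gamma/\sigma.\tag{9}$$
Indeed, cut $(0,\min(z,2/3)]$ into the intervals $I_m=\{mh\le T<(m+1)h\}$. A pair with $2h<\Delta T\le4h$ lies in a box $I_m\times I_{m'}$ with $2\le m'-m\le4$, on which $\Delta T\ge h$. By (3), these pairs contribute $\lesssim z\gamma/h$. Sum over $h=2^{i-1}\sigma$, $i\ge0$.

*Step 4: localization.* Fix $j$, let $k\le j<l$ be successive elements of $\mathcal L$, and put $r=l-k-1\ge0$. For dyadic $z\le1$, let $G(z)$ be the integral of $g_je$ over $z/2<u'\le z$. The $j$th term of $R_-$ is at most $\sum_z z^{k-1}G(z)$. Since $G(z)\lesssim z^2$, the terms with $z<\gamma$ are negligible. There are $O(\log n)$ others, so it remains to show $z^{k-1}G(z)\lesssim\gamma^\theta$.

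By (5), $g_j\lesssim\lambda\,\Delta T$, where
$$\lambda=\frac{\Phi_{j+1}(u')}{\sqrt{\Phi_l(u')}}\lesssim\Lambda:=z^{-(l-j-1)/(2a)} .$$
For fixed $u'$, the set $\{u:\Delta T\le\sigma\}$ has length $\lesssim\sigma^a$ by (6). With (9) and $\sigma=\gamma^{1/(2+a)}$, this gives
$$G(z)\lesssim z\Lambda\,(\sigma^{1+a}+\gamma/\sigma)\asymp z\Lambda\gamma^{\theta_0}.\tag{10}$$
This suffices when $j=l-1$, and in particular when $r=0$. Two cases remain.

*Case $r\ge2$.* Here $k\ge2$, because $l_0\le3$. By (10) and (8),
$$z^{k-1}G(z)\lesssim\min\big(z^{k-r/(2a)}\gamma^{\theta_0},\ z^{k-1}\gamma^{2a/(2+a)}\big).$$
If $r\le2ak$, the first term is at most $\gamma^{\theta_0}$. Otherwise it decreases in $z$ while the second increases. They meet when $z^{(r-2a)/(2a)}=\gamma^{(1-a)/(2+a)}$, at the value $\gamma^{\psi(k,r)}\le\gamma^\theta$.

*Case $r=1$, $j=k$.* Inequality (5) with $i=k+1$ gives $\Delta T\gtrsim\lambda\,\Delta\varphi_{k+1}$. The set $\{u:\Delta T\le\sigma\}$ thus has length $\lesssim(\sigma/\lambda)^a$. Taking $\sigma^{2+a}=\gamma\Lambda^a$, we get
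$$G(z)\lesssim z\big(\Lambda^{1-a}\sigma^{1+a}+\Lambda\gamma/\sigma\big)\asymp z\Lambda^{2/(2+a)}\gamma^{\theta_0}.$$
Therefore
$$z^{k-1}G(z)\lesssim\min\big(z^{k-1/(a(2+a))}\gamma^{\theta_0},\ z^{k+1}\big).$$
If $a(2+a)k\ge1$, the first term is at most $\gamma^{\theta_0}$. Otherwise it decreases in $z$, and the two terms meet at $z=\gamma^{a/(1+a)}$, at the value $\gamma^{\psi(k,1)}\le\gamma^\theta$. □

### A.5 Proof of Theorem 1, lower bound

Fix successive elements $k<l$ of $\mathcal L$ and put $r=l-k-1\ge0$. We prove the bound $n^{-\theta_0}$ and, if $r\ge1$, the bound $n^{-\psi(k,r)}$. Mirroring preserves $\mathcal S_0$ and supplies $\psi(K+1-l,r)$.

*Construction.* Take an integer $N\ge1$ and numbers $w,h>0$ with $z:=Nw\le1/4$ and $N^{-1/a}\le h\le1/N$. Divide $(z,2z]$ into successive blocks $B_1,\dots,B_N$ of length $w$, and let $\xi(x)\in(0,1]$ be the relative position of $x$ in its block. Define
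$$b(x)=\begin{cases}z^{1/a}\,x/z,&x\le z,\\ z^{1/a}(1+2m/N)+w^{1/a}\xi(x),&x\in B_m,\\4+x,&x>2z.\end{cases}$$
Since $w^{1/a}\le z^{1/a}/N$, the function $b$ increases, and its ranges on successive blocks are at least $z^{1/a}/N$ apart. Let $M(x)$ count the block midpoints smaller than $x$, and set
$$\varphi_k=1+b+hM,\qquad\varphi_j=b\ \ (k<j<l),\qquad\varphi_j=1+b\ \ \text{otherwise}.$$

For $\omega\in\{0,1\}^N$, let $\pi_\omega$ exchange by translation the two halves of each block with $\omega_m=1$, and fix all other points. Under $P_\omega$, the joint density at $(x,i)$ is proportional to $\Phi_i(\pi_\omega(x))$. The normalizing constants of the classes are $\asymp1$ and do not depend on $\omega$. Assumption 1 holds, and $\pi_\omega\in\mathcal S_0$ is optimal.

*Noise condition.* On an interval of length $\ell$ where $b$ is affine with a range of length $\varrho$, we have $\int|b-t|^{-a}\lesssim\ell\varrho^{-a}$ for all $t$. This is $\lesssim1$ on each affine piece. The blocks other than the two whose ranges are nearest to $t$ contribute together
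$$\lesssim\sum_{m\le N}w\,(mz^{1/a}/N)^{-a}\lesssim wN/z=1 .$$
Each $\varphi_j$ is at most $7$ and has increments at least those of $b$, and $\mu$ has a bounded density. So Assumption 2 holds with a constant depending only on $K$ and $a$.

*Information.* Let $\omega,\omega'$ differ in one coordinate. The law $F_1$ is uniform under both. On the block concerned:

- for $2\le i\le k$, $\Phi_i\asymp1$ and $\log\Phi_i$ oscillates by $\lesssim w^{1/a}$;
- for $i\ge l$, $\Phi_i\asymp z^{r/a}$ and $\log\Phi_i$ oscillates by $\lesssim h+N^{-1/a}\lesssim h$.

Thus, for each sampled class, the squared Hellinger distance between its two laws is
$$H_i^2\lesssim wz^{r/a}h^2+\mathbb I\{k\ge2\}\,w^{1+2/a}.\tag{11}$$
The overlap of the two laws of the data, meaning one minus their total variation distance, is at least $\frac12\prod_{i\in\mathcal L}(1-H_i^2/2)^{2n}$ (Tsybakov 2009, Sect. 2.4). It is $\gtrsim1$ for large $n$ if the right side of (11) is $\lesssim1/n$.

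*Loss.* Let $E_m(s)$ be the mean of $\iota_s(x,x')$ for $x$ and $x'$ uniform on the left and right halves of $B_m$. Apply (1) with $j=k$, restricted to the following configurations:

- $X_1<\dots<X_{k-1}$ lie in $(0,z]$, which has probability $\gtrsim z^{k-1}$;
- $X_k$ and $X_{k+1}$ lie in the lower-ranked and higher-ranked halves of one block, where their densities are $\gtrsim1$ and $\delta_k\gtrsim h$;
- $X_{k+2}<\dots<X_K$ lie in $(1/2,1)$, which has probability $\gtrsim1$.

Under $P_\omega$ we obtain $D(s)\gtrsim z^{k-1}w^2h\sum_m|E_m(s)-\omega_m|$.

We conclude by Assouad's argument. For two vectors differing only at $m$, the two expected values of $|E_m(\hat s)-\omega_m|$ sum to at least the overlap. Averaging over $\omega$ gives
$$\mathcal M_n(\mathcal L)\gtrsim Nz^{k-1}w^2h\tag{12}$$
whenever the right side of (11) is $\lesssim1/n$. Each choice below meets this requirement.

1. Take $z=1/4$, $N=\lceil n^{a/(2+a)}\rceil$ and $h=N^{-1/a}$. Then (12) is of order $n^{-\theta_0}$.
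2. If $\min(k,r)=1$, take $N=h=1$ and $w=z=n^{-a/(a+r)}/4$. Then (12) is $w^{k+1}\asymp n^{-\psi(k,r)}$.
3. If $k,r\ge2$, let $\beta=2(1-a)/(r-2a)\in(0,1]$. Take $w=n^{-a/(2+a)}/4$, $N=\lfloor(4w)^{\beta-1}\rfloor$ and $h=1/N$. Then $z\asymp w^\beta$ and $z^{r/a}h^2\asymp w^{2/a}$, and (12) is of order $w^{2+\beta(k-1)}\asymp n^{-\psi(k,r)}$. □

### A.6 Proof of Proposition 2

By symmetry, assume that all sampled labels exceed $p$. Let $P_0$ have joint density proportional to $(1+x)^{i-1}$ on $(0,1)$. Put $\varepsilon=n^{-a/(a+p)}$ and divide $(1/2,1)$ into $n$ equal cells $C_m$. Define $P_m$ by replacing the unnormalized density on $C_m$ with
$$2n\varepsilon\,(\varepsilon^{1/a}\xi(x))^{i-1},$$
where $\xi\in(0,1]$ is the relative position in the cell.

Under $P_m$, all $\varphi_j$ equal $\varepsilon^{1/a}\xi$ on $C_m$ and $1+x$ elsewhere. So Assumption 1 holds, and $x-\mathbb I\{x\in C_m\}$ is an optimal rule in $\mathcal S_0$. The density of $\mu$ is $\asymp n\varepsilon$ on $C_m$ and $\asymp1$ elsewhere. The bound for affine pieces in A.5 then gives Assumption 2 for $c_0$ large enough. Likewise $P_0\in\mathcal P(\mathcal S_0)$.

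For $i>p$, the cell has $F_i$-mass $\lesssim\varepsilon^{1+p/a}=1/n$ under both $P_0$ and $P_m$. Hence the two versions of $F_i$ are within $O(1/n)$ in total variation. The two joint laws of the samples from all classes $i>p$ therefore have overlap $\gtrsim1$.

Let $Q=(1/8,1/4)$, and now let $E_m(s)$ be the mean of $\iota_s$ under the uniform law on $C_m\times Q$. Apply (1) with $j=1$, $X_1\in C_m$, $X_2\in Q$ and the other inputs in $(1/4,1/2)$. This gives
$$D(s)\gtrsim\varepsilon E_m(s)\qquad\text{under }P_m.\tag{13}$$
Next apply (1) with $j=K-1$, $X_{K-1}\in Q$ and the lower inputs in $(0,1/8)$. This gives
$$D(s)\gtrsim\int_Q\int_{(3/8,1)\setminus C_m}\iota_s(y,x)\,dx\,dy\qquad\text{under }P_m.\tag{14}$$
The same bound holds under $P_0$ with no cell removed, so that $D(s)\gtrsim n^{-1}\sum_m(1-E_m(s))$ there. The worst-case risk of any $\hat s$ is thus
$$\gtrsim\frac\varepsilon n\sum_m\Big(\mathbb E_{P_m}E_m(\hat s)+\mathbb E_{P_0}\big[1-E_m(\hat s)\big]\Big)\gtrsim\varepsilon,$$
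since each summand is at least the overlap. □

### A.7 Proof of Corollary 1

By Proposition 2, an efficient design contains $1$ and $K$. By Theorem 1, such a design is efficient exactly when $\psi(d,r)\ge\theta_0$ for every gap. This rearranges to the stated conditions.

Successive labels $k<l$ of an efficient design satisfy $l\le(1+2a)k+2$, that is, $l+1/a\le(1+2a)(k+1/a)$. So at least $\log K/\log(1+2a)-O(1)$ of its labels are at most $K/2$. By symmetry, the upper half contains as many.

Conversely, start from $1$ and iterate
$$k\mapsto\min\big(k+1+\lfloor2ak\rfloor,\ \lceil K/2\rceil\big)$$
until $\lceil K/2\rceil$ is reached. Then add the mirror images. Every step but the last multiplies $k$ by at least $1+2a$. Every gap satisfies $r\le2ad$, which also implies the condition for $r=1$. □

### A.8 Proof of Theorem 2

We keep the notation of A.6. Call a pair in $E$ *blind* if both its labels exceed $p$.

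Under $P_0$, the AUC deficit of a rule $s$ for any pair of classes is $\gtrsim\int_0^{3/8}\int_{1/2}^1\iota_s(y,x)\,dx\,dy$. By consistency, this integral tends to zero in expectation for every $\hat s_e$. Averaging over cells and applying Markov's inequality, we find $m=m(n)$ and $\alpha_n\to0$ such that the following event has $P_0$-probability tending to one:

> Outside a fraction $\alpha_n$ of the pairs $(x,y)\in C_m\times(0,3/8)$, every blind rule scores $x$ strictly above $y$.

This event involves only the samples with labels above $p$. By the overlap bound of A.6, it has $P_m$-probability $\gtrsim1$. We work under $P_m$ on this event and show that $D(\bar s_n)>\kappa\varepsilon$ for a small constant $\kappa$. The argument uses the majority property of Kendall medians (Young and Levenglick 1978).

Suppose that $D(\bar s_n)\le\kappa\varepsilon$. By (13), $E_m(\bar s_n)\le1/8$ if $\kappa$ is small enough. After an increasing transformation, $\bar s_n$ takes values in $(0,1)$. Let $t$ be a median of its values under the uniform law on $Q$, let $C^-=\{x\in C_m:\bar s_n(x)<t\}$, and set
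$$s'=\bar s_n+\mathbb I_{C^-}+2\,\mathbb I\{\bar s_n>t\}.$$
The comparisons that change are exactly those with $x\in C^-$, $y\notin C^-$ and $\bar s_n(x)\le\bar s_n(y)\le t$. In each of them, $s'$ puts $x$ strictly above $y$.

At least a fraction $1/2-2E_m(\bar s_n)\ge1/4$ of $C_m\times Q$ satisfies $\bar s_n(x)<\bar s_n(y)\le t$. So the changed pairs have mass $\gtrsim\varepsilon$. The blind rules form a strict majority. If they all put $x$ strictly above $y$, the change therefore raises the total agreement on that pair by at least $1/2$.

Any other changed pair lowers the total agreement by at most $|E|$. These pairs are of three kinds:

- $y\in(0,3/8)$: their mass is $\lesssim\alpha_n\varepsilon$ on our event;
- $y\in C_m$: their mass is $\lesssim\varepsilon^2$;
- $y\in(3/8,1)\setminus C_m$ with $\bar s_n(y)\le t$: at least half of $Q$ has score at least $t$, so by (14) these $y$ have mass $\lesssim\varepsilon$, and the pairs have mass $\lesssim\varepsilon^2$.

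For large $n$ it follows that
$$\sum_{e\in E}\tau(s',\hat s_e)-\sum_{e\in E}\tau(\bar s_n,\hat s_e)\gtrsim\varepsilon .$$
Since $n\varepsilon\to\infty$, this contradicts the definition of a median. Hence $\mathbb E_{P_m}D(\bar s_n)\gtrsim\varepsilon$. □
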